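# Optimal Width–Depth Exponents for the Approximation of Analytic Functions by Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For functions of finite smoothness, the best error of a fully connected ReLU network of width $N$ and depth $L$ is known up to logarithmic factors. For analytic functions, matching bounds have been available only for very wide networks. We determine the optimal exponent for all polynomially related widths and depths, including fixed width. If $N=L^{\kappa+o(1)}$ with $\kappa\ge0$, and $N\ge d+c_0$ for an absolute constant $c_0$, then the worst-case uniform error on a ball of analytic functions on $[0,1]^d$ is
$$\exp\Big(-L^{\min\{1,\;2(1+\kappa)/(d+1)\}+o(1)}\Big).$$
At fixed width the exponent is therefore $2/(d+1)$, against $1/(2d)$ in the bound of E and Wang. Additional width stops improving the exponent at $N=L^{(d-1)/2}$. We obtain the corresponding result for Gevrey classes as well. The main step is a simultaneous lookup theorem: a network of constant width can read one entry from each of $k$ unrelated tables of size $A$ in depth about $k+\sqrt{kA}$, where separate bit extractions take depth $k\sqrt A$.

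## 1. Introduction

A fully connected network is specified by its width $N$ and its depth $L$, and a basic task of approximation theory is to say what accuracy each pair $(N,L)$ allows. For the rectified linear unit (ReLU) and functions of smoothness $r$ in $d$ variables, the answer is $(NL)^{-2r/d}$ up to logarithmic factors. This was established at fixed width by Yarotsky [20], Yarotsky and Zhevnerchuk [21] and Siegel [14], and for general width by Shen, Yang and Zhang [13] and Lu et al. [9]. The constructions use the bit extraction technique of Bartlett, Maiorov and Meir [2], which stores many bits in one real weight. Their optimality follows from bounds on the VC dimension [1].

Analytic functions can be approximated much faster, and less is known about the best rate. E and Wang [4] proved the error bound $\exp(-cL^{1/(2d)})$ for ReLU networks of width $d+4$. For sparse ReLU networks with $W$ weights and unrestricted width, Opschoor, Schwab and Zech [10] obtained $\exp(-cW^{1/(d+1)})$. With rectified power units, which represent polynomials exactly [8], they obtained $\exp(-cW^{1/d})$.

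The work closest to ours is that of Lai, Sun and Wang [7], who studied width and depth jointly. They proved upper bounds of the form $N^{-cL^\tau}$, where $\tau$ depends on the relation between $N$ and $L$, together with a lower bound. The two agree up to a logarithmic factor when $N$ is roughly $L^d$. This leaves open the optimal rate for narrower networks, even for one variable and fixed width.

The difficulty is that bit extraction is suited to reading one stored number. For finite smoothness this is enough, since a value of the function is determined by a few local Taylor coefficients. To evaluate an analytic function to $n$ binary digits, one has to combine information from many stored numbers, and decoding them separately uses too much depth.

In this paper we determine the optimal exponent. Let $E(N,L)$ be the worst-case uniform error on a ball of analytic functions. For $d+c_0\le N\le L^{O(1)}$ we prove
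$$\log\frac1{E(N,L)}=\min\big\{L,\ (NL)^{2/(d+1)}\big\}^{1+o(1)}.\tag{1.1}$$
In one variable, a fixed width thus gives the error $\exp(-L^{1-o(1)})$ in place of $\exp(-c\sqrt L)$. In $d$ variables, the exponent $1$ is reached at width $L^{(d-1)/2}$ in place of $L^d$, and no smaller power of $L$ suffices. We determine the exponent only: our two bounds on $\log(1/E)$ differ by a subpolynomial factor, given in Theorem 5.

The new ingredient is a way to decode many stored numbers at once. We store bits by divisibility, using moduli by which a narrow network can divide in very few layers. The quotients from all tables are added in a single unit, and one bit extraction then answers all queries. We combine this with the polynomial evaluation scheme of Kedlaya and Umans [6], which reduces the evaluation of a polynomial to table lookups.

Section 2 proves the lookup theorem. Section 3 applies it to polynomials and then to analytic and Gevrey functions, and proves the lower bounds. Section 4 gives a summary.

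## 2. Simultaneous table lookup by ReLU networks

We write $\sigma(z)=\max\{0,z\}$ and $\mathbb Z_m=\{0,\dots,m-1\}$. Logarithms are to base $2$. In this section all implied constants are absolute unless stated otherwise.

**Definition 1.** A ReLU network of width $N$ and depth $L$ is a function
$$A_{L'+1}\circ\sigma\circ A_{L'}\circ\cdots\circ\sigma\circ A_1,\qquad 1\le L'\le L,$$
where the $A_l$ are affine maps with arbitrary real coefficients, $\sigma$ acts coordinatewise, and each hidden layer has at most $N$ units. We denote by $\Pi_d(N,L)$ the set of these functions from $\mathbb R^d$ to $\mathbb R$.

By inserting zero units and identity layers, we may always assume that there are exactly $L$ hidden layers of $N$ units.

**Definition 2.** A *program* acts on a fixed list of real *registers*. One *step* applies an affine map to the vector of registers and then applies $\sigma$ to some of its coordinates.

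Since $z=\sigma(z)-\sigma(-z)$, a program with $m$ registers and $T$ steps is a network of width $2m$ and depth $T$. A register that is always nonnegative needs only one unit per layer.

### 2.1. Basic operations of programs

For a constant $G>0$ we have
$$\beta z=\sigma\big(z-G(1-\beta)\big)\qquad\text{if }\beta\in\{0,1\},\ 0\le z\le G,\tag{2.1}$$
$$\mathbf 1[z\ge\theta]=\sigma\big(G(z-\theta)+1\big)-\sigma\big(G(z-\theta)\big)\qquad\text{if }z\notin(\theta-1/G,\theta).\tag{2.2}$$
Until Section 3.2, every program has to be correct on only finitely many inputs. Each register then takes finitely many values at each step, so both formulas are exact for large $G$. Hence comparisons, and products of a bit with a nonnegative register, cost $O(1)$ steps. Comparing with a power of two and subtracting gives the binary digits of a nonnegative register, from the most significant one down, in $O(1)$ steps per digit. This is bit extraction [2].

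Following Siegelmann and Sontag [15], we store a bit string $u=u_1\cdots u_m$ in one register as
$$\langle u\rangle=\sum_{i=1}^m(2u_i+1)4^{-i}.$$
Let $z=\langle u\rangle$. The string is nonempty exactly when $z\ge1/4$, and then $u_1=\mathbf 1[z\ge1/2]$. Removing the first bit gives $4z-2u_1-1$, and prefixing a bit $\beta$ gives $(z+2\beta+1)/4$.

Writing a bit at a prescribed position is also an affine operation, as is inserting a constant string. We pad all numerical fields to prescribed lengths. A program can therefore assemble or read a formatted string in $O(1)$ steps per bit.

**Lemma 1** (Siegelmann and Sontag [15]). *Fix a multitape Turing machine. Suppose that it halts within $T$ steps on each input $u$ in a finite set, with output $v(u)$. Then a program with $O(1)$ registers and $O(T)$ steps maps $\langle u\rangle$ to $\langle v(u)\rangle$ on this set. The constants depend only on the machine.*

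*Proof.* Represent each tape by two stacks of bits, each held in one register, and represent the state by finitely many bits. A transition is a fixed Boolean function of the state and of a bounded number of leading bits and emptiness indicators. Compute the finitely many candidates for the new value of each stack, apply $\sigma$ to them, and select the correct one by (2.1). After halting, the machine rewinds its output and then leaves all registers unchanged. ∎

We use the following standard results on integer arithmetic; see [12], [3] and [5, Chapters 8–10].

**Lemma 2.** *A multitape Turing machine can perform each of the following tasks in time $\ell\log^{O(1)}\ell$, where $\ell\ge4$ bounds the length of the input.*

1. *Multiply two integers, or divide with remainder.*
2. *Given $Z$ and positive integers $m_1,\dots,m_k$, compute $\prod_i m_i$ and all residues $Z\bmod m_i$.*
3. *Given the first $k$ primes and a residue modulo each, compute the solution given by the Chinese remainder theorem.*

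The algorithms for the last two tasks use a balanced product tree. They process one level at a time by scanning lists in order, so random access is not needed.

The next lemma is the usual way of using all $N^2$ weights of a layer for storage; compare [13].

**Lemma 3.** *Let $N$ be a power of two and let $w_0,\dots,w_{J-1}\ge0$. A program with $O(N)$ registers and $O(\log(2J)+J/N^2)$ steps maps the string of binary digits of $j\in\mathbb Z_J$ to $w_j$.*

*Proof.* Read the digits to obtain integers $u,v\in\mathbb Z_N$ and $l$ with $j=u+Nv+N^2l$. Compute in parallel the bits $e_{u'}=\mathbf 1[u=u']$ and $e'_{v'}=\mathbf 1[v=v']$ for $u',v'\in\mathbb Z_N$. Put $w_{j'}=0$ for $j'\ge J$, and take $G\ge\max_{j'} w_{j'}$. For $l'=0,\dots,\lceil J/N^2\rceil-1$ in turn, add
$$\sum_{v'\in\mathbb Z_N}\sigma\Big(\sum_{u'\in\mathbb Z_N}w_{u'+Nv'+N^2l'}\,e_{u'}-G\big(2-e'_{v'}-\mathbf 1[l=l']\big)\Big)$$
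to an accumulator. Each $l'$ takes $O(1)$ steps. The term with $(v',l')=(v,l)$ equals $w_j$, and all other terms vanish. ∎

### 2.2. Moduli that allow fast division

Multiplication by a constant takes one step, however many digits the constant has. We need a large family of integers such that division by any member is almost as cheap, even when the member depends on the input.

Let $\pi_1,\dots,\pi_r$ be the first $r$ primes. For $\alpha\in\{0,1\}^r$ put
$$c_\alpha=\prod_{j=1}^r\pi_j^{\alpha_j}.$$

**Lemma 4.** *Let $r\ge2$ and $\mu=5r^4$. There is an integer $X\le2^\mu$, with $X\ge2c_\alpha$ for all $\alpha$, such that each of the numbers*
$$m_\alpha=X-c_\alpha,\qquad\alpha\in\{0,1\}^r,$$
*has a prime factor that divides none of the others.*

The proof is a counting argument and is given in the Appendix. We call such a factor a *private prime* of $m_\alpha$. The network never has to compute it.

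**Lemma 5.** *Let $X$ be as in Lemma 4, let $I\ge1$, and let $w$ range over a finite set of nonnegative numbers. A program with $O(1)$ registers and $O(rI)$ steps maps $(w,\langle\alpha\rangle)$ to a number $z\ge0$ with*
$$0\le\frac w{m_\alpha}-z\le w\,2^{-2^I}.$$

*Proof.* Put $y=c_\alpha/X\le1/2$. The product formula for the geometric series gives
$$z:=\frac wX\prod_{i=0}^{I-1}\big(1+y^{2^i}\big)=\frac w{m_\alpha}\big(1-y^{2^I}\big),$$
which satisfies the error bound. To compute it, note that
$$y^{2^i}=X^{-2^i}\prod_{j=1}^r\big(\pi_j^{2^i}\big)^{\alpha_j},$$
and that $X^{-2^i}$ and $\pi_j^{2^i}$ are constants.

Start with $z=w/X$. For each $i$, set $z'=X^{-2^i}z$ and make a copy of $\langle\alpha\rangle$. For $j=1,\dots,r$, read $\alpha_j$ from the copy and use (2.1) to replace $z'$ by $z'+(\pi_j^{2^i}-1)\alpha_jz'$. Then replace $z$ by $z+z'$. This multiplies $z$ by $1+y^{2^i}$ in $O(r)$ steps. ∎

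### 2.3. Reading many tables with one bit extraction

Suppose that $k$ tables of $A$ bits are given and that we must read one entry of each. We first consider two direct constructions at constant width.

The first arranges each table in $\sqrt A$ rows and stores each row as the digits of a weight. It selects the required row and extracts its digits. Done for each table, this takes order $k\sqrt A$ steps.

The second adds the $k$ selected weights and extracts digits only once. However, the unwanted digits of one row then overlap the wanted digits of another. If the tables are assigned disjoint digit positions, the sum has $k\sqrt A$ digits and nothing is gained.

Storage by divisibility avoids this overlap.

**Theorem 1.** *Let $k,a,N\ge1$ be integers, let $A=2^a$, and let $T_1,\dots,T_k:\{0,1\}^a\to\{0,1\}$ be arbitrary. There is a program with $O(N)$ registers and at most*
$$\Big(k+\frac{\sqrt{kA}}N\Big)\log^{O(1)}(2kA)$$
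*steps that maps $\langle q_1\cdots q_k\rangle$ to $\langle T_1(q_1)\cdots T_k(q_k)\rangle$ for all $q_1,\dots,q_k\in\{0,1\}^a$.*

*Proof.* We may assume that $N$ is a power of two.

**i) Layout.** Let $B=2^b$ be the largest power of two not exceeding $\min\{A,\max\{1,\sqrt{kA}/N\}\}$, and put $J=A/B$. Either $J=1$ or $B>\sqrt{kA}/(2N)$. Therefore
$$B\le1+\frac{\sqrt{kA}}N,\qquad\frac{kJ}{N^2}\le k+\frac{2\sqrt{kA}}N.\tag{2.3}$$
Split an address into a row $j\in\mathbb Z_J$ and a column $\gamma\in\{0,1\}^b$.

Put $r=b+\lceil\log k\rceil+2$, and take $\mu$ and $X$ from Lemma 4. Let $\alpha(i,\gamma)\in\{0,1\}^r$ consist of the binary digits of $i$ followed by $\gamma$. Different pairs $(i,\gamma)$ have different labels. Store row $j$ of table $i$ as the integer
$$w_{i,j}=\prod_{\gamma:\ T_i(j,\gamma)=0}m_{\alpha(i,\gamma)}\ \le\ 2^{\mu B}.\tag{2.4}$$

**ii) One integer contains all answers.** Let $q_i=(j_i,\gamma_i)$, and abbreviate $w_i=w_{i,j_i}$ and $m_i=m_{\alpha(i,\gamma_i)}$. Define
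$$\xi=\sum_{i=1}^k\frac{w_i}{m_i},\qquad M=\prod_{i=1}^km_i\le2^{\mu k},\qquad Z=M\xi=\sum_{i=1}^kw_i\prod_{l\ne i}m_l.$$We claim that
$$T_i(q_i)=0\quad\Longleftrightarrow\quad m_i\mid Z.\tag{2.5}$$
Indeed, $Z\equiv w_i\prod_{l\ne i}m_l\pmod{m_i}$. If $T_i(q_i)=0$, then $m_i$ is one of the factors of $w_i$. If $T_i(q_i)=1$, then $w_i\prod_{l\ne i}m_l$ is a product of moduli whose labels all differ from $\alpha(i,\gamma_i)$. A private prime of $m_i$ does not divide this product, so it does not divide $Z$.

**iii) Accumulation.** Put $U=\mu(B+k)+k+3$ and $I=\lceil\log U\rceil$. For $i=1,\dots,k$, read $q_i$, obtain $w_i$ by Lemma 3, divide it approximately by $m_i$ using Lemma 5, and add the result to an accumulator. Also write $\alpha(i,\gamma_i)$ into a string register. The same registers are reused for every $i$.

This takes $O(k(a+J/N^2+rI))$ steps. The final value $\tilde\xi$ of the accumulator lies in $[0,2^U)$ and satisfies
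$$0\le\xi-\tilde\xi\le k\,2^{\mu B-U}\le2^{-\mu k-3}.$$

**iv) Decoding.** Extract the digits of $\tilde\xi$ of weights $2^{U-1},\dots,2^{-U}$, in $O(U)$ steps. They define a number $\xi'$ with $0\le\xi-\xi'\le2^{-\mu k-2}$. Hence $|M\xi'-Z|\le1/4$.

Give these digits, the labels $\alpha(i,\gamma_i)$ and the constants $X,\pi_1,\dots,\pi_r$ to a Turing machine. The machine computes the $m_i$ and $M$, rounds $M\xi'$ to obtain $Z$, computes all residues $Z\bmod m_i$, and applies (2.5). By Lemma 2 its running time is $(k+B)\log^{O(1)}(2kA)$. One machine serves all parameters and all tables, so Lemma 1 simulates it with an absolute number of registers.

The numbers $a$, $r$ and $I$ are $O(\log(2kA))$. Adding the step counts and using (2.3) proves the theorem. ∎

The construction is summarized below.

> **Algorithm 1** (simultaneous lookup).
> **Input:** addresses $q_i=(j_i,\gamma_i)$ for $1\le i\le k$. **Output:** the bits $T_i(q_i)$.
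> 1. Set $\tilde\xi=0$.
> 2. For each $i$, select $w_{i,j_i}$ and add an approximation of $w_{i,j_i}/m_i$ to $\tilde\xi$.
> 3. Extract the digits of $\tilde\xi$ and recover $Z$.
> 4. For each $i$, output $0$ if $m_i$ divides $Z$, and $1$ otherwise.

**Remark 1.** Encoding a set by a product of primes is classical. What matters here is that the moduli also allow the fast division of Lemma 5. Theorem 1 resembles Uhlig's mass production theorem [17], in which a Boolean circuit evaluates one function at many inputs at little extra cost. In Theorem 1 the $k$ functions are unrelated, and the saving depends on real weights.

## 3. Approximation of analytic and Gevrey functions

**Definition 3.** For $s\ge1$ and $\rho>0$, let $\mathcal G^s_\rho$ be the set of smooth functions $f:[0,1]^d\to\mathbb R$ with
$$\|\partial^jf\|_\infty\le\rho^{|j|}(j!)^s\qquad\text{for every multi-index }j.$$
Define
$$E(N,L)=\sup_{f\in\mathcal G^s_\rho}\ \inf_{\Phi\in\Pi_d(N,L)}\ \|f-\Phi\|_{L^\infty([0,1]^d)}.$$

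The case $s=1$ is the analytic case. By Cauchy's estimates, every function that is real analytic near the cube is a multiple of an element of $\mathcal G^1_\rho$ for some $\rho$. For $s>1$ we obtain the Gevrey classes.

From now on, $C$ denotes constants that depend only on $d,s,\rho$ and may change from line to line. For $n\ge4$ put
$$\omega(n)=2^{\sqrt{\log n\,\log\log n}}.$$
This function is increasing, satisfies $2\le\log n\le\omega(n)\le n$, and is $n^{o(1)}$.

### 3.1. Realization of families of polynomials

A polynomial with $n^d$ coefficients, each given to $O(n)$ digits, has a description of $O(n^{d+1})$ bits. Evaluating it term by term at constant width also takes order $n^{d+1}$ steps. The next theorem needs only about the square root of this number. Steps i)–iii) of its proof are a fixed-point version of the scheme of Kedlaya and Umans [6].

**Theorem 2.** *Let $n\ge4$ and $N\ge1$ be integers, and let $K$ be a power of two. For $\nu\in\mathbb Z_K$ let*
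$$P_\nu(t)=\sum_{j\in\mathbb Z_n^d}a_{\nu,j}t^j,\qquad|a_{\nu,j}|\le1.$$
*There is a program that, given the string of digits of $\nu$ and of $t\in(2^{-n}\mathbb Z_{2^n})^d$, returns $P_\nu(t)$ with error at most $2^{-n}$. It has at most*
$$\Big(n+\frac{\sqrt{Kn^{d+1}}}N\Big)\big(\omega(n)\log(2K)\big)^C$$
*steps. It has $O(N)$ registers, with an absolute implied constant.*

*Proof.* Write $\omega=\omega(n)$.

**i) Reducing the degree.** Put
$$\lambda=\lceil\log\omega\rceil,\qquad R=2^\lambda,\qquad D=\Big\lceil\frac{\log n}\lambda\Big\rceil,\qquad V=dD,\qquad\Delta=VR.$$
Then
$$R\le2\omega,\qquad R^{D-1}<n\le R^D,\qquad D\log\log n\le2\log\omega,\qquad\Delta\le\omega^C.\tag{3.1}$$
As in [6] and [8], expand every exponent in base $R$. With the $V$ variables
$$y_{e,c}=t_e^{R^c},\qquad 1\le e\le d,\quad 0\le c<D,$$
this gives
$$P_\nu(t)=\sum_{i\in\mathbb Z_R^V}a'_{\nu,i}\,y^i.$$
At most $n^d$ coefficients are nonzero, all have absolute value at most $1$, and the total degree is less than $\Delta$.

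**ii) Passing to integers.** Let $b=C_1n$, where $C_1\ge1$ is an integer depending only on $d$. Start from the integer $2^bt_e$ and iterate $Y\mapsto\lfloor Y^2/2^b\rfloor$. Squaring is $2$-Lipschitz on $[0,1]$. So after $l$ iterations, $2^{-b}Y$ differs from $t_e^{2^l}$ by at most $(2^l-1)2^{-b}$. Taking $l=\lambda c$ gives integers $Y_{e,c}\in[0,2^b]$ with
$$|2^{-b}Y_{e,c}-y_{e,c}|\le n2^{-b}.$$
Let $Y$ now denote the vector of these integers, and define the integer polynomial
$$F_\nu(Y)=\sum_i\lfloor2^ba'_{\nu,i}\rfloor\,2^{b(\Delta-|i|)}\,Y^i.$$
Each monomial is $\Delta$-Lipschitz on $[0,1]^V$ for the maximum norm. If $C_1$ is large enough, it follows that
$$\big|2^{-b(\Delta+1)}F_\nu(Y)-P_\nu(t)\big|\le n^d(1+\Delta n)2^{-b}\le2^{-n}.\tag{3.2}$$
Also $|F_\nu(Y)|\le n^d2^{b(\Delta+1)}$. It remains to compute $F_\nu(Y)$ exactly.

**iii) Reducing to tables.** Put
$$k_1=b(\Delta+1)+\lceil d\log n\rceil+2\le n\omega^C.$$
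The product of the first $k_1$ primes is at least $2^{k_1}>2|F_\nu(Y)|$. Hence the residues modulo these primes determine $F_\nu(Y)$. By Chebyshev's bound, the $j$-th prime is $O(j\log(2j))$, so each of these primes $p$ satisfies $\log p\le C\log n$.

For such a $p$, let $F_{\nu,p}$ and $Y^{(p)}$ be obtained by reducing the coefficients of $F_\nu$ and the coordinates of $Y$ into $\mathbb Z_p$. Evaluating over the integers gives
$$F_{\nu,p}(Y^{(p)})\equiv F_\nu(Y)\pmod p,\qquad0\le F_{\nu,p}(Y^{(p)})<n^dp^\Delta\le2^{k_2},$$
for an integer $k_2\le C\Delta\log n$ that does not depend on $p$. Thus $F_{\nu,p}(Y^{(p)})$ is determined by its residues modulo the first $k_2$ primes $q$. Let $2^\ell$ be the least power of two that exceeds all these $q$. Then
$$2^\ell\le Ck_2\log k_2\le CR\log^3n.$$

For each pair $(p,q)$, tabulate the function
$$(\nu,u)\longmapsto F_{\nu,p}(u)\bmod q,\qquad\nu\in\mathbb Z_K,\quad u\in\mathbb Z_{2^\ell}^V,$$
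and split it into $\ell$ tables with one-bit entries. We need exactly one entry of each table, at the address $(\nu,\,Y^{(p)}\bmod q)$. By (3.1), the number $k$ of tables and their common size $A$ satisfy
$$k=k_1k_2\ell\le n\omega^C,\qquad A=K2^{\ell V}\le K(Rn)^d(C\log^3n)^{dD}\le Kn^d\omega^C.\tag{3.3}$$

**iv) The program.** We use two Turing machines. Both receive $d$, the numerical parameters and the lists of primes as a constant string.

The first machine computes $Y$ with $O(d\log n)$ truncated squarings. It computes all $Y^{(p)}$ by $V$ applications of Lemma 2(2), and merges the resulting lists in $V$ passes. It then reduces modulo each $q$ and writes the $k$ addresses.

Theorem 1 converts the addresses into the table entries.

The second machine recovers each $F_{\nu,p}(Y^{(p)})$ by Lemma 2(3) and reduces it modulo $p$. One more application of Lemma 2(3) gives $F_\nu(Y)$, as the representative of least absolute value. The machine writes the digits of the positive integer $F_\nu(Y)+2^{k_1}$. The program reads these digits and forms $2^{-b(\Delta+1)}F_\nu(Y)$ in $O(k_1)$ steps.

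Both machines run in time $n(\omega\log(2K))^C$. They do not depend on $d$ or on the polynomials, so Lemma 1 needs only an absolute number of registers. The step count now follows from Theorem 1 and (3.3), and the error bound is (3.2). ∎

**Remark 2.** Take $K=N=1$. Reading the tables in (3.3) separately would cost $n^{d/2+1+o(1)}$ steps. Theorem 1 reduces this to $n^{(d+1)/2+o(1)}$, and this saving is what makes the exponent below optimal.

### 3.2. Upper error bounds

**Theorem 3.** *There are an absolute constant $c_0$ and a constant $C=C(d,s,\rho)$ with the following property. If $n\ge4$ is an integer, $N\ge d+c_0$, and*
$$L\ge\Big(n+\frac{n^{(sd+1)/2}}N\Big)\omega(n)^C,$$
*then $E(N,L)\le2^{-n}$.*

*Proof.* Fix $f\in\mathcal G^s_\rho$. It suffices to achieve the error $3\cdot2^{-n}$, because we may then replace $n$ by $n+2$ and increase $C$.

**i) Approximation on a grid.** Let $H\ge1$ be the least power of two with $H\ge2d\rho n^{s-1}$. For $\nu\in\{0,\dots,H\}^d$ put
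$$P_\nu(t)=\sum_{|j|<n}\frac{\partial^jf(\nu/H)}{j!\,H^{|j|}}\,t^j.$$
For $|j|\le n$ we have $j!\le n^{|j|}$, and therefore
$$\frac{\|\partial^jf\|_\infty}{j!\,H^{|j|}}\le\Big(\frac{\rho n^{s-1}}H\Big)^{|j|}\le(2d)^{-|j|}.$$
So all coefficients are bounded by $1$. There are at most $d^n$ multi-indices of order $n$. Taylor's theorem thus gives
$$\big|f((\nu+t)/H)-P_\nu(t)\big|\le2^{-n}$$
whenever $t$ and $(\nu+t)/H$ lie in $[0,1]^d$.

Put $g=n+\log H$. A grid point $\hat x\in[0,1]^d\cap2^{-g}\mathbb Z^d$ has the form $(\nu+t)/H$, with $\nu=\lfloor H\hat x\rfloor$ and $t\in(2^{-n}\mathbb Z_{2^n})^d$. The digits of $\hat x$ are exactly those of $\nu$ and $t$.

Apply Theorem 2 with $K=(2H)^d\le Cn^{(s-1)d}$, assigning the zero polynomial to unused labels. For any integer $N'\ge1$, we obtain a program with $O(N')$ registers and at most
$$\big(n+n^{(sd+1)/2}/N'\big)\,\omega(n)^C\tag{3.4}$$
steps that maps the digits of $\hat x$ to a number within $2\cdot2^{-n}$ of $f(\hat x)$.

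**ii) Extracting digits from a real input.** Digits cannot be computed continuously on the whole cube. We use several shifted copies of the construction, a device also used in [9] and [20]. Put
$$\eta=\frac1{4(d+1)},\qquad\tau(z)=\operatorname{dist}(2^gz,\mathbb Z),\qquad z_{l,e}=x_e+\frac l{d+1}\,2^{-g}\quad(0\le l\le d,\ 1\le e\le d).$$
Apply bit extraction to $z_{l,e}\in[0,2)$ for the digits of weights $2^0,\dots,2^{-g}$, using $G=2^g/\eta$ in (2.2). Each comparison tests $z_{l,e}$ against a multiple of $2^{-g}$. So all comparisons are exact if $\tau(z_{l,e})\ge\eta$.

Feed the results to the program of step i), and clip its output to $[-1,1]$. Call the resulting function $\psi_l(x)$.

Suppose that $\tau(z_{l,e})\ge\eta$ for every $e$. The extracted grid point $\hat x$ lies in $[0,1]^d$ and satisfies $\|x-\hat x\|_\infty\le2^{-g}$. Hence $|f(x)-f(\hat x)|\le d\rho2^{-g}\le2^{-n}$. Since $|f|\le1$, clipping does not increase the error, and
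$$|\psi_l(x)-f(x)|\le3\cdot2^{-n}.\tag{3.5}$$

**iii) Combining the shifts.** Define
$$\phi_l(x)=\psi_l(x)-\frac2\eta\sum_{e=1}^d\sigma\big(2\eta-\tau(z_{l,e})\big),\qquad\Phi(x)=\max_{0\le l\le d}\phi_l(x).$$
If $\tau(z_{l,e})<\eta$ for some $e$, then $\phi_l(x)\le-1\le f(x)$. Otherwise (3.5) applies. In both cases $\phi_l(x)\le f(x)+3\cdot2^{-n}$.

For fixed $e$, the numbers $2^gz_{l,e}$ are equally spaced modulo $1$, with spacing $4\eta$. So at most one $l$ has $\tau(z_{l,e})<2\eta$. There are $d+1$ shifts and $d$ coordinates, so some $l$ has $\tau(z_{l,e})\ge2\eta$ for all $e$. For this $l$ we have $\phi_l(x)=\psi_l(x)\ge f(x)-3\cdot2^{-n}$. Therefore $\|\Phi-f\|_\infty\le3\cdot2^{-n}$.

**iv) Width and depth.** Let $\Lambda(z)=1-|2z-1|$ be the tent map [16]. On $[0,2]$ we have $\tau(z)=\frac12\Lambda^{\circ(g+2)}(z/2)$, which takes $O(g)$ steps and $O(1)$ registers. The maximum is computed by $\max\{u,v\}=u+\sigma(v-u)$.

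Treat the shifts and the coordinates one after another, carrying the nonnegative input $x$ in $d$ units. The width is then at most $d+c_0N'$ for an absolute constant $c_0$, and the depth is bounded by (3.4) with a larger $C$. Finally, choose
$$N'=\Big\lfloor\frac{N-d}{c_0}\Big\rfloor\ge\frac N{2(d+c_0)}.\qquad∎$$

### 3.3. Lower error bounds and the optimal exponent

We use Warren's bound [18] in the form stated in [1]. For $m\ge W$ polynomials $p_i$ of degree at most $D$ in $W$ variables, the vector $(\mathbf 1[p_i>0])_{i\le m}$ takes at most $2(2emD/W)^W$ values. Repeating polynomials if necessary, we obtain for all $m,D\ge1$ the bound
$$2(2emD)^W.\tag{3.6}$$

The first inequality of the next theorem comes from the known count of linear pieces [19]; compare [7]. For the second we adapt the layerwise argument of [2] and [1] so that it counts many output levels at each point.

**Theorem 4.** *Let $n\ge n_0(d,s,\rho)$ be an integer. If $E(N,L)\le2^{-n}$, then*
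$$n\le CL\log(2N)\qquad\text{and}\qquad n^{sd+1}\le CN^2L^2\log(2NL).$$

*Proof.* **1)** The function $cx_1^2$, with $c=\min\{1,\rho\}^2/2$, belongs to $\mathcal G^s_\rho$. On an edge of the cube parallel to the first axis, a network has at most $(N+1)^L$ linear pieces. On an interval of length $\delta$, every affine function differs from $cx_1^2$ by at least $c\delta^2/8$ somewhere. Hence
$$E(N,L)\ge\frac c8(N+1)^{-2L},\tag{3.7}$$
which gives the first inequality.

**2)** Let $m=\lfloor c_1n^s\rfloor$, where $c_1>0$ is chosen below. Consider the $M=(2m+1)^d$ points of the grid $\frac1{2m+1}\mathbb Z_{2m+1}^d$.

Any real data on this grid that are bounded by $2^{-n/2}$ have a real trigonometric interpolant $f$ of period $1$, with frequencies in $\{-m,\dots,m\}^d$. Its Fourier coefficients are also bounded by $2^{-n/2}$. Put $u=(2\pi m/\rho)^{1/s}$. Using $u^i\le i!\,e^u$ in each coordinate, we get
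$$\|\partial^jf\|_\infty\le M2^{-n/2}(2\pi m)^{|j|}\le M2^{-n/2}e^{dsu}\,\rho^{|j|}(j!)^s.$$
Choose $c_1$ so small that $e^{dsu}\le2^{n/4}$. For large $n$ we have $n^{sd}/C\le M\le2^{n/4}$, and so $f\in\mathcal G^s_\rho$.

Put $Q=2^{\lfloor n/2\rfloor-2}$. At each grid point we may thus prescribe any of the values $4i\,2^{-n}$, $i\in\mathbb Z_Q$, independently of the other points. Each of these $Q^M$ functions is approximated by some network with error less than $2\cdot2^{-n}$. The prescribed values can be recovered by comparing the outputs of that network with the thresholds $(4i+2)2^{-n}$. Hence these $MQ$ comparisons have at least $Q^M$ joint outcomes.

**3)** The network has $W\le(d+3)N^2L$ parameters. Fix the activation patterns of the first $l-1$ hidden layers at all $M$ points. The inputs to layer $l$ are then $MN$ fixed polynomials of degree at most $l$ in the parameters. By (3.6), each hidden layer multiplies the number of patterns by at most $2(2eMNL)^W$.

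Once all activation patterns are fixed, the output comparisons are signs of $MQ$ polynomials of degree at most $L+1$. Therefore
$$Q^M\le\big[2(2eMNL)^W\big]^L\cdot2\big(2eMQ(L+1)\big)^W.$$
Taking logarithms gives
$$M\log Q\le CWL\log(2MNL)+W\log Q.$$
By part 1), $\log Q\le n\le CL\log(2N)$ and $\log M\le C\log(2NL)$. Since $M\log Q\ge n^{sd+1}/C$, the second inequality follows. ∎

Theorems 3 and 4 together give the main result.

**Theorem 5.** *Let $d\ge1$, $s\ge1$ and $\rho>0$, and put*
$$\Gamma=\min\big\{L,\ (NL)^{2/(sd+1)}\big\}.$$
*There is a constant $C=C(d,s,\rho)$ such that, whenever $N\ge d+c_0$ and $\Gamma\ge C$,*
$$\frac\Gamma{\omega(\Gamma)^C}\ \le\ \log\frac1{E(N,L)}\ \le\ C\,\Gamma\log(NL).$$
*In particular, let $L\to\infty$ with $N\ge d+c_0$ and $N=L^{\kappa+o(1)}$ for a fixed $\kappa\ge0$. Then*
$$E(N,L)=\exp\Big(-L^{\min\{1,\;2(1+\kappa)/(sd+1)\}+o(1)}\Big).$$

*Proof.* Let $C'$ be the constant of Theorem 3, and put $n=\lfloor\Gamma\,\omega(\Gamma)^{-C'}/2\rfloor$. For large $\Gamma$ we have $n\ge4$ and
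$$n\,\omega(n)^{C'}\le\Gamma/2\le L/2.$$
Since $\theta=(sd+1)/2\ge1$, we also have
$$n^\theta\omega(n)^{C'}\le(\Gamma/2)^\theta\le NL/2.$$
So Theorem 3 applies and gives the left inequality.

By (3.7), $E(N,L)>0$. Put $n=\lfloor\log(1/E(N,L))\rfloor$. If $n<n_0$, the right inequality is immediate. Otherwise it follows by taking the smaller of the two bounds on $n$ in Theorem 4. The last assertion follows because $\omega(\Gamma)$ and $\log(NL)$ are then $L^{o(1)}$. ∎

**Remark 3.** Below $N=L^{(sd-1)/2}$, the exponent depends on width and depth only through the product $NL$, as it does for finite smoothness. Above this threshold it depends on depth alone. At the fixed width $d+c_0$, the least depth that gives error $\varepsilon$ on $\mathcal G^s_\rho$ is
$$\big(\log(1/\varepsilon)\big)^{(sd+1)/2+o(1)}.$$
This width does not depend on $s$ or $\rho$. The adaptivity of a single narrow architecture to finite smoothness [21] therefore extends to the analytic and Gevrey classes. We have not tried to minimize $c_0$, and we do not claim the value $4$ used in [4].

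**Remark 4.** As in other bit extraction constructions, the weights have high precision and depend discontinuously on $f$. Some of them are also very large. High precision cannot be avoided: the family in part 2) of the proof of Theorem 4 shows that specifying the approximating network requires at least $n^{sd+1}/C$ bits in the worst case. The results concern expressive power and make no claim about training.

## 4. Summary

We have determined the optimal exponent for the uniform approximation of analytic and Gevrey functions by fully connected ReLU networks. The result holds in every dimension and for every width from $d+c_0$ up to any fixed power of the depth. The upper bound rests on the fact that one bit extraction can answer queries to many unrelated tables. The lower bound combines a count of linear pieces with a count of attainable output values.

The exact order of $\log(1/E(N,L))$ is not determined here. The lookup theorem loses only logarithmic factors, while the larger factor $\omega(\Gamma)^C$ comes from the reduction of polynomial evaluation to tables. A more economical reduction would narrow the remaining gap.

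## Appendix

*Proof of Lemma 4.* Put $h=r^2\ge4$, so that $\mu=5h^2$. Bertrand's postulate gives $\pi_j\le2^j$. The numbers $c_\alpha$ are therefore distinct integers in $[1,2^h]$.

Call a positive integer *smooth* if it has no prime factor larger than $2^h$, and let $\Psi$ be the number of smooth integers up to $2^\mu$. We bound $\Psi$ by Rankin's method [11]. With $\delta=1/h$,
$$\Psi\le\sum_{m\text{ smooth}}\Big(\frac{2^\mu}m\Big)^{1-\delta}=2^{\mu-5h}\prod_{\substack{p\le2^h\\ p\text{ prime}}}\big(1-p^{\delta-1}\big)^{-1}.$$
The factor for $p=2$ is at most $4$. For $3\le p\le2^h$ we have $p^\delta\le2$, so the factor is at most $p/(p-2)$. Extending the product to all integers in this range gives
$$\prod_{j=3}^{2^h}\frac j{j-2}=\frac{2^h(2^h-1)}2\le2^{2h-1}.$$
Hence $\Psi\le2^{\mu-3h+1}$.

Consider the $2^{\mu-1}$ integers $X\in(2^{\mu-1},2^\mu]$. All of them satisfy $X\ge2c_\alpha$ for every $\alpha$. The number of those for which some $X-c_\alpha$ is smooth is at most $2^r\Psi$. This is less than $2^{\mu-1}$, because $3h>r+2$. So we can choose $X$ such that every $m_\alpha=X-c_\alpha$ has a prime factor $p>2^h$.

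If this $p$ also divided $m_{\alpha'}$ for some $\alpha'\ne\alpha$, it would divide $c_\alpha-c_{\alpha'}$. That is impossible, since $0<|c_\alpha-c_{\alpha'}|<2^h$. ∎
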